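# The Asymptotic Capacity of the Continuous-Time Optical Fiber with Normal Dispersion and Bounded Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that the capacity of the lossless stochastic nonlinear Schrödinger channel with normal dispersion saturates at high power if spectral broadening is bounded. Neither time nor distance is discretized in the fiber. The signal is periodic, and the distributed noise has a spectrum with power-law tails. The receiver applies a fixed finite-length filter and takes $n$ samples per frame, with thermal noise and one unknown carrier phase per frame. Inputs must keep a bounded root-mean-square bandwidth in noise-free propagation, and their slowly varying power must have a bounded dynamic range within a frame. Under these conditions the capacity per sample at average power $\mathcal P$ is $\frac1n\log\log\mathcal P+c$. It is $\frac1{2n}\log\mathcal P+c$ if the receiver also measures the frame energy. In both cases $c$ is bounded uniformly in $n$ and $\mathcal P$. Thus energy is the only degree-of-freedom that survives, and the capacity with long frames is bounded in $\mathcal P$, even if the carrier phase is known.

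## I. Introduction

A basic question in fiber-optic communication is whether the rate in a given band can be increased indefinitely by raising the launch power. Deterministic distortion can be undone in a point-to-point link, so the question concerns the interaction of signal and noise.

Yousefi [1] proposed that this interaction destroys every degree-of-freedom (DOF) except energy. For a split-step model with $n$ samples he obtained the laws $\frac1{2n}\log\mathcal P+c$ and $\frac1n\log\log\mathcal P+c$, the latter in the presence of filters or frequency-dependent loss. He concluded that capacity saturates in continuous time.

However, a split-step model with a fixed step does not approximate the nonlinear Schrödinger (NLS) equation as $\mathcal P\to\infty$. In fact, if the step is refined and the time grid is kept, capacity grows at least as $\frac12\log\mathcal P$ [2]. The discrete models disagree, and they do not decide the question for the equation itself.

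This paper proves both laws, and saturation, for the NLS equation with normal dispersion under a bandwidth constraint.

**Theorem 1.** *Consider the lossless periodic NLS channel with normal dispersion in Section III. Let the noise satisfy Assumption 1, let the receive filter satisfy Assumption 2, and let the carrier phase be unknown. Restrict the inputs to bandwidth $\mathcal B\ge0$ and dynamic range $\kappa\ge1$, as in Definition 1. For all $n\ge1$ and $\mathcal P\ge3$, the capacity per sample is*

$$
\mathcal C_n(\mathcal P)=\begin{cases}\frac1n\log\log\mathcal P+c,&\text{without an energy meter},\\[2pt] \frac1{2n}\log\mathcal P+c,&\text{with an energy meter},\end{cases}
$$

*where $-C/n\le c\le C\log(1+\mathcal B+\kappa)$. The constant $C$ depends only on the fiber length, the noise and the receive filter.*

For fixed $n$, the dynamic range is no restriction, since every signal has range $2n^2$. For fixed $\kappa$, the bound on $c$ is uniform in $n$. The frame length can then be sent to infinity *before* the power.

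**Corollary 1.** *Under the same assumptions, with either receiver, and whether or not the carrier phase is known,*

$$
\sup_{\mathcal P}\ \limsup_{n\to\infty}\ \mathcal C_n(\mathcal P)\le C\log(1+\mathcal B+\kappa).
$$

This is a nonlinear Shannon limit for a single user, valid for all admissible inputs and all decoders. The constraints allow arbitrarily high launch power, and a fixed fraction of that power reaches the samples. The limit arises because the noise in the samples grows in proportion to the signal.

The corollary also bounds the trade-off with spectral broadening. For a fixed receiver and dynamic range, the occupied bandwidth must grow exponentially with the rate.

The model is given in Section III. Section IV reduces the results to one entropy estimate, which is proved in Section V. Earlier work is discussed in Section VI.

## II. Notation and Preliminaries

Vectors are underlined, $j=\sqrt{-1}$, and logarithms are natural. A bar denotes complex conjugation and a subscript $t$ denotes a derivative. We write $\hat u=u/|u|$, with $\hat u=1$ if $u=0$.

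Fields have period $n$ in $t$. The norm $\|\cdot\|$ is the $L^2$ norm over one period, and

$$
\langle F\rangle=\frac1n\,\mathsf E\int_0^nF\,\mathrm dt .
$$

A compactly supported test function is identified with its periodization when it is paired with a periodic field.

Positive constants $C$ and $\gamma$ depend only on the fiber length, the noise and the receive filter, and may change from line to line. Put $b=1+\mathcal B+\kappa\ge2$. The relation $F\lesssim G$ means $F\le b^CG$. It never hides a dependence on $n$ or on power.

Let $\underline Z,\underline Z'\sim\mathcal N_{\mathbb C}(0,I_n)$ be independent of each other and of everything else. For a random vector $\underline G\in\mathbb C^n$ with finite second moment, define the entropy increment at resolution $\delta$:

$$
\Delta_\delta(\underline G)=h(\underline G+2\delta\underline Z)-h(\underline G+\delta\underline Z)=I(\underline Z';\underline G+\delta\underline Z+\sqrt3\,\delta\underline Z').
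$$

The last form shows that $\Delta_\delta$ cannot decrease if we condition on a variable independent of $(\underline Z,\underline Z')$. Conditioning on $\underline G$ gives $\Delta_\delta\le2n$. If $\underline G$ is conditionally Gaussian in $\mathbb R^{2n}$, with covariance eigenvalues $\lambda_i$, then

$$
\Delta_\delta(\underline G)\le\mathsf E\sum_{i=1}^{2n}\frac12\log\frac{\lambda_i+2\delta^2}{\lambda_i+\delta^2/2}\le\mathsf E\sum_{i=1}^{2n}\min(1,\delta^2/\lambda_i).\tag{1}
$$

The increment is insensitive to small errors and to slowly varying phases.

**Lemma 1.** *Let $\underline G,\underline G'$ have finite second moments, with $G_k=e^{j\vartheta_k}G'_k+E_k$ and $\vartheta_1=0$. For $0<\eta\le\delta$ put*

$$
\varrho=\frac1n\mathsf E\Big[\sum_{k\le n}\log\Big(1+\frac{|E_k|}\eta\Big)+\sum_{k<n}\log\Big(1+\frac{|\vartheta_{k+1}-\vartheta_k|}\eta\Big)\Big].
$$

*Then*

$$
|\Delta_\delta(\underline G)-\Delta_\delta(\underline G')|\le Cn\Big[\varrho+\sqrt\varrho+\frac\eta\delta\Big(1+\frac1n\mathsf E|\underline G'|^2\Big)^{1/2}\Big].
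$$

The proof is in the Appendix.

## III. The Continuous-Time Model

The unit of time is the sampling period of the receiver, which is arbitrary but fixed. After scaling and conjugation, a fiber with normal dispersion and ideal distributed amplification is described by

$$
\mathrm dQ=j\big(Q_{tt}-2|Q|^2Q\big)\mathrm dz+\mathrm dW,\qquad 0\le z\le\mathcal L,\qquad Q(\cdot,0)=X.\tag{2}
$$

Here $W=w*\xi$, where $\mathrm d\xi$ is circularly-symmetric space-time white noise with period $n$ in $t$.

**Assumption 1 (Noise).** The kernel $w$ is real and even, and $\int(1+|t|)|w|\,\mathrm dt<\infty$. For some integer $r\ge2$, the power spectral density $S$ of the noise satisfies

$$
C^{-1}(1+\omega^2)^{-r}\le S(\omega)\le C(1+\omega^2)^{-2}.
$$

Butterworth spectra of any order $r\ge2$ qualify. Strictly band-limited noise does not.

The receiver observes

$$
Y_k=e^{j\Theta}\int_{\mathbb R}g(t-k)Q(t,\mathcal L)\,\mathrm dt+Z_k,\qquad 1\le k\le n.\tag{3}
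$$

The carrier phase $\Theta\sim\mathcal U(0,2\pi)$ is independent of everything else. An *energy meter* supplies the further output $Y_0=\|Q(\cdot,\mathcal L)\|+Z_0$, where $Z_0$ is an independent standard real Gaussian.

**Assumption 2 (Receive Filter).** The pulse $g$ is real, continuously differentiable, and supported in $[0,d]$ for an integer $d\ge1$. Its folded energy spectrum, at unit sampling rate, has no zeros.

The norm of $g$ is arbitrary, so the unit variance of $Z_k$ is only a normalization. By the discrete Fourier transform, whenever $\alpha_{k+n}=e^{j\beta}\alpha_k$ for a real $\beta$,

$$
C^{-1}\sum_{k=1}^n|\alpha_k|^2\le\Big\|\sum_{k\in\mathbb Z}\alpha_kg(\cdot-k)\Big\|^2\le C\sum_{k=1}^n|\alpha_k|^2.\tag{4}
$$

For an input $x\in H^1$, let $q$ be the solution of (2) with $W=0$. Define the power level and the local launch power by

$$
p=1+\frac{\|x\|^2}n,\qquad P=\frac{e^{-|t|/\sqrt p}}{2\sqrt p}*|x|^2.
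$$

**Definition 1 (Admissible Inputs).** The input $x$ has bandwidth $\mathcal B$ and dynamic range $\kappa$ if

$$
\frac1{\mathcal L}\int_0^{\mathcal L}\langle|q_t|^2\rangle\,\mathrm dz\le\mathcal B^2p,\qquad \frac p\kappa\le1+P(t)\le\kappa p\quad\text{for all }t.\tag{5}
$$

The capacity $\mathcal C_n(\mathcal P)$ is the supremum of $\frac1nI(X;\underline Y)$, or of $\frac1nI(X;\underline Y,Y_0)$, over distributions on such inputs with $\mathsf E\|X\|^2\le n\mathcal P$.

*Remark 1 (Bandwidth).* The first condition limits the root-mean-square bandwidth, including deterministic broadening. By conservation of energy and of the Hamiltonian, it holds if $\|x_t\|^2+\||x|^2-(p-1)\|^2\le\mathcal B^2np$. Every constant-envelope signal with root-mean-square frequency at most $\mathcal B$ is therefore admissible, at every power. Lemma 3 shows that the bandwidth remains $\lesssim1$ when noise is present.

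*Remark 2 (Dynamic Range).* The second condition prevents a strong carrier in one part of a long frame from hiding a wideband signal in another part. It holds with $\kappa=2$ if $n\le\sqrt p$, because the periodized kernel then varies by less than a factor of two. It holds with $\kappa=2n^2$ for every input. Different codewords may have arbitrarily different powers.

Equation (2) has a unique global solution with continuous paths in $H^1$ and finite moments, and Itô's formula applies to its conserved quantities [3], [4]. Put

$$
\rho=|Q|^2,\qquad m=2\Im(\bar QQ_t),\qquad T=4|Q_t|^2+2\rho^2-\rho_{tt}.
$$

In the sense of distributions in $t$,

$$
\begin{aligned}
\mathrm d\rho&=(\sigma_0^2-m_t)\,\mathrm dz+2\Re(\bar Q\,\mathrm dW),\\
\mathrm dm&=-T_t\,\mathrm dz+2\Im(\bar Q\,\mathrm dW_t-\bar Q_t\,\mathrm dW),\\
\tfrac{\mathrm d}{\mathrm dz}\langle|Q_t|^2+\rho^2\rangle&=\sigma_1^2+4\sigma_0^2\langle\rho\rangle .
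\end{aligned}\tag{6}
$$

Here $\sigma_i^2=\frac1n\sum_{\omega\in2\pi\mathbb Z/n}\omega^{2i}S(\omega)\le C$ for $i=0,1$.

## IV. Proof of Theorem 1

We begin with a heuristic example. Write $Q=(A+a/2)e^{j\phi}$ with $A$ large, and let $v=\phi_t$. Linearizing (2) gives

$$
\partial_za=-2Av_t+\text{noise},\qquad\partial_zv=-2Aa_t.
$$

This wave equation rapidly exchanges amplitude and frequency. A limit on the frequency $v$ is therefore also a limit on the amplitude modulation $a$. Moreover, noise of order one in $a$ becomes noise of order one in $v$, which displaces $Q$ by order $A$. Neither amplitude nor phase benefits from a larger $A$.

The neglected terms are of order one over the length of the fiber, so this is not a proof. We will linearize only on a short final stretch, whose length depends on the resolution at which the output is examined.

Fix an admissible input $x$ and put $\epsilon=p^{-1/2}$. Write (3) as $\epsilon\underline Y=\underline G+\epsilon\underline Z$.

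**Lemma 2.** *If $p\ge2b$ and $\epsilon\le\delta\le1$, then $\Delta_\delta(\underline G)\lesssim n\big[\delta^\gamma+(\epsilon/\delta)^\gamma\big]$.*

Lemma 2 is proved in Section V. Sum it over $\delta=2^i\epsilon\le1$, using $\Delta_\delta\le2n$ for the $C\log b$ scales at each end. The total is at most $Cn\log b$. Since $h(\underline G+\delta\underline Z)\ge0$ for $\delta\ge1$, we obtain

$$
h(\underline Y\,|\,X=x)\ge n\log p-Cn\log b.\tag{7}
$$

This also holds for $p<2b$, because $h(\underline Y|X=x)\ge h(\underline Z)\ge0$.

*Upper bounds.* Let $\Lambda=\lfloor\log p(X)\rfloor$, so that $\mathsf Ee^\Lambda\le1+\mathcal P$. From (4) and (6), $\mathsf E[|\underline Y|^2\,|\,X]\le Cnp$. The maximum entropy theorem and (7) give

$$
I(X;\underline Y|\Lambda)\le Cn\log b .
$$

The variable $\Lambda$ is a non-negative integer with mean at most $\log(1+\mathcal P)$. Hence $H(\Lambda)\le\log\log\mathcal P+C$, which proves the first upper bound.

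The meter adds at most

$$
h(Y_0|\Lambda)-h(Z_0)\le\tfrac12\mathsf E\Lambda+\tfrac12\log n+C.
$$

Compare the law of $\Lambda$ with the law proportional to $\exp\big(i/2-e^i/(1+\mathcal P)\big)$, $i\ge0$. This gives $H(\Lambda)+\frac12\mathsf E\Lambda\le\frac12\log\mathcal P+C$, which proves the second upper bound.

*Lower bounds.* Constant signals are admissible with $b=2$. First take $X\equiv e^{U/2}$ with $U\sim\mathcal U(0,\log\mathcal P)$, and set $\Upsilon=|\underline Y|/\sqrt{np}$. Then $\mathsf E\Upsilon\le C$.

Compare the law of $\epsilon\underline Y$ given $X$ with the law whose direction is uniform and whose norm is exponential with mean $\sqrt n$. Together with (7),

$$
-Cn\le h(\epsilon\underline Y|X)\le\mathsf E\Upsilon+\log\frac{2\pi^nn^n}{(n-1)!}+(2n-1)\mathsf E\log\Upsilon .
$$

Thus $\mathsf E|\log\Upsilon|\le C$. So $\log(|\underline Y|^2/n)$ estimates $U$ with bounded mean error, and $h(U|\underline Y)\le C$. Consequently $I(X;\underline Y)\ge\log\log\mathcal P-C$.

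With the meter, take $X\equiv U\sim\mathcal U(1,\sqrt{\mathcal P})$. By (6), $\|Q(\cdot,\mathcal L)\|^2-nU^2$ has conditional mean at most $Cn$ and conditional variance at most $CnU^2$. Hence $\mathsf E|Y_0/\sqrt n-U|\le C$, and $I(X;Y_0)\ge\frac12\log\mathcal P-C$. ∎

### A. Proof of Corollary 1

Capacity is non-decreasing in $\mathcal P$, so assume $\mathcal P\ge3$. For an unknown carrier phase, let $n\to\infty$ in Theorem 1.

Revealing $\Theta$ adds at most $I(\Theta;\underline Y|X,\xi)$ to the mutual information. Quantize $\Theta$ into $\lceil\sqrt{n\mathcal P}\rceil$ arcs. Given the arc, $X$ and $\xi$, the unknown part of the signal in (3) has mean energy at most $C$. It therefore carries at most $C$ nats. The total gain is at most $\frac12\log(n\mathcal P)+C=o(n)$. ∎

## V. The Phase Noise Model and the Conditional Entropy

This section proves Lemma 2 in four steps.

*Step 1)* The bandwidth constraint forces the envelope to be nearly constant.

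*Step 2)* A short final stretch of the fiber acts as Gaussian phase noise.

*Step 3)* This phase noise is non-degenerate at the output of the filter.

*Step 4)* The length of the stretch is matched to the resolution $\delta$.

Throughout, $x$ is fixed and $p\ge2b$. Hence $p/(2\kappa)\le P\le\kappa p$. The definition of $P$ also gives

$$
P-pP_{tt}=|x|^2,\qquad|P_t|\le P/\sqrt p\lesssim\sqrt p .
$$

### A. Step 1): The Envelope Is Nearly Constant

**Lemma 3.** *We have $\langle P_t^2\rangle\lesssim1$, and $\langle|Q_t|^2+(\rho-P)^2\rangle\lesssim p$ for every $z\in[0,\mathcal L]$.*

*Proof.* Define

$$
\mathcal K=\langle|Q_t|^2\rangle,\qquad\mathcal D=p\langle P_t^2\rangle,\qquad\mathcal E=p+\mathcal K+\mathcal D+\langle(\rho-P)^2\rangle.
$$

Splitting $\rho=P+(\rho-P)$ gives $\langle\rho P_t^2\rangle\lesssim\sqrt{\mathcal D\mathcal E}$. Since $|m|\le2\sqrt\rho\,|Q_t|$,

$$
\langle|mP_t|\rangle\lesssim\mathcal K^{1/2}(\mathcal D\mathcal E)^{1/4}\le\sqrt{\mathcal K\mathcal E}.\tag{8}
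$$

Consider first the noise-free solution. The following identities are obtained for smooth data and extended by continuity in $H^1$.

By (6), $\mathrm d\mathcal E/\mathrm dz=-2\langle mP_t\rangle$. By (5) and (8), $\sqrt{\mathcal E}$ varies by $\lesssim\sqrt p$ along the fiber. Thus $\mathcal E_*=\max_z\mathcal E$ satisfies $\mathcal E_*\lesssim\min_z\mathcal E$.

Let $\Psi=-pP_t-\int_0^zm\,\mathrm dz'$. Then $\Psi_t=\rho-P$, so $\langle\Psi^2\rho\rangle=\langle\Psi^2P\rangle$. Therefore

$$
\tfrac12\big|\tfrac{\mathrm d}{\mathrm dz}\langle\Psi^2\rangle\big|=|\langle\Psi m\rangle|\lesssim\sqrt{p\mathcal K\langle\Psi^2\rangle}.
$$

Initially $\langle\Psi^2\rangle=p\mathcal D$. It follows that $\langle\Psi^2\rangle\lesssim p\mathcal E_*$ and $|\langle\Psi m\rangle|\lesssim p\sqrt{\mathcal K\mathcal E_*}$.

Using $4\rho|q_t|^2-m^2=\rho_t^2$,

$$
\begin{aligned}
\tfrac{\mathrm d}{\mathrm dz}\langle\Psi m\rangle&=\langle(\rho-P)T-m^2\rangle\\
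&=\big\langle2\rho_t^2-P_t\rho_t-4P|q_t|^2+2(\rho+P)(\rho-P)^2+2(\rho-P)P^2\big\rangle .
\end{aligned}\tag{9}
$$

Here $2\rho_t^2-P_t\rho_t\ge-P_t^2/8$, and

$$
\langle(\rho-P)P^2\rangle=-2\langle\Psi PP_t\rangle=2p\langle PP_t^2\rangle+2\int_0^z\langle PP_tm\rangle\,\mathrm dz'.
$$

By (5) and (8), the last integral has modulus $\lesssim p^{3/2}\sqrt{\mathcal E_*}$.

Multiply (9) by $z(\mathcal L-z)$ and integrate by parts in $z$. The result is

$$
p\min_z\mathcal E\lesssim p^2+p^{3/2}\sqrt{\mathcal E_*}.
$$

Hence $\mathcal E_*\lesssim p$. In particular, $\mathcal D\le\mathcal E(0)\lesssim p$.

Now restore the noise. The value $\mathcal E(0)$ is unchanged. By (6) and (8),

$$
\tfrac{\mathrm d}{\mathrm dz}\mathcal E\le Cp+2\langle|mP_t|\rangle\lesssim p^{1/4}\mathcal E^{3/4}.
$$

Thus $\mathcal E\lesssim p$ on $[0,\mathcal L]$. ∎

If $n\ge2\sqrt p$, divide the period into equal *blocks* of length between $\sqrt p$ and $2\sqrt p$. Otherwise the whole circle is one block, without endpoints. Let $A^2$ be the mean of $P$ on each block, so that $1\lesssim\epsilon A\lesssim1$. Inside the blocks define

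$$
u=\frac QA,\qquad a=\frac{\rho-A^2}A,\qquad v=\Im(\bar{\hat u}u_t),\qquad f=1+|u_t|^2+a^2 .
$$

Poincaré's inequality gives $\langle(P-A^2)^2\rangle\lesssim p$. By Lemma 3, for every $z$,

$$
\langle f\rangle\lesssim1,\qquad\big||u|-1\big|\le|a|/A\lesssim\epsilon|a|.\tag{10}
$$

Only these average bounds are used below. The field may vanish or be very large at some times.

### B. Step 2): Channel Model on the Final Stretch

Fix $0<\tau\le\min(1,\mathcal L)$ and put $z_0=\mathcal L-\tau$. Let $\mathcal F$ be the $\sigma$-field of the noise up to $z_0$. Define

$$
s^2=\tau\min(1,p\tau^2),\qquad e(\tau)=\tau+\epsilon+s(\sqrt\tau+\epsilon)^{1/2}.
$$

The number $s$ will be the size of the phase noise, and $e(\tau)$ the error of the model.

Call an integer $k$ *interior* if its distance from all block endpoints exceeds $2\sqrt{\kappa p}\,\tau+d+2$. The fraction of non-interior integers is $\lesssim\tau+\epsilon$. Write

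$$
I_k=[k-1,k+d+1],\qquad I_k^+=[k-2,k+d+2],\qquad\operatorname{av}F_k=\frac1n\sum_{\substack{1\le k\le n\\ k\text{ interior}}}\mathsf EF_k .
$$

In a block, $m=2A^2|u|v$, and (6) becomes

$$
\begin{aligned}
\mathrm da&=\big(\sigma_0^2/A-2A(|u|v)_t\big)\mathrm dz+\mathrm dN,\\
\mathrm d(|u|v)&=\big(-2Aa-2|u_t|^2-a^2+a_{tt}/(2A)\big)_t\,\mathrm dz+\mathrm dN',
\end{aligned}\tag{11}
$$

where $\mathrm dN=2\Re(\bar u\,\mathrm dW)$ and $\mathrm dN'=A^{-1}\Im(\bar u\,\mathrm dW_t-\bar u_t\,\mathrm dW)$. With $A=A(t)$, let

$$
\mathsf C_lF=\tfrac12\big[F(t-2Al)+F(t+2Al)\big],\qquad\mathsf S_lF=\tfrac12\big[F(t-2Al)-F(t+2Al)\big].
$$

For $l\le1$, the maps $t\mapsto t\pm2Al$ are piecewise translations of multiplicity $\lesssim1$. So these operators have norm $\lesssim1$ on $L^1$ and on $L^2$.

For $z\in[z_0,\mathcal L]$ write $v=v_0+v_1+R$, where

$$
v_0=\mathsf S_{z-z_0}a(z_0)+\mathsf C_{z-z_0}v(z_0),\qquad v_1=\int_{z_0}^z\mathsf S_{z-z'}\,\mathrm dN(z').
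$$

The prediction $v_0$ is $\mathcal F$-measurable. By (10) and the Itô isometry,

$$
\langle v_0^2\rangle\lesssim1,\qquad\langle v_1^2\rangle\lesssim\tau,\qquad\langle R^2\rangle\lesssim1.\tag{12}
$$

If $k$ is interior, the backward characteristics from $I_k^+$ stay in one block. Apply d'Alembert's formula to (11), noting that $\mathsf S_l$ annihilates constants. On $I_k^+$ this gives

$$
R=R_0+\partial_tR_1+\partial_t^3R_3,\qquad\langle|R_0|\rangle\lesssim\epsilon,\quad\langle|R_1|\rangle\lesssim\tau,\quad\langle|R_3|\rangle\lesssim\epsilon\tau,\tag{13}
$$

where

$$
\begin{aligned}
R_0&=(1-|u|)v-\mathsf C_{z-z_0}\big[(1-|u|)v\big](z_0)+\int_{z_0}^z\mathsf C_{z-z'}\,\mathrm dN',\\
R_1&=-\int_{z_0}^z\mathsf C_{z-z'}(2|u_t|^2+a^2)\,\mathrm dz',\qquad R_3=\frac1{2A}\int_{z_0}^z\mathsf C_{z-z'}a\,\mathrm dz'.
\end{aligned}
$$

The three bounds in (13) follow from (10).

Let $\phi_0,\phi_1,\Phi$ be the primitives in $t$ of $v_0,v_1,R$ that vanish at $t=0$. Put $V=e^{j\phi_0}$. For each $z$ there is a real $\beta$ with $V(t+n)=e^{j\beta}V(t)$.

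Fix a smooth even $\chi\ge0$ supported in $[-1,1]$, with integral one. Let $\chi^\nu=\nu^{-1}\chi(\cdot/\nu)$ with $\nu=\sqrt\tau$, and set $\phi_2=\Phi-\chi^\nu*\Phi$.

The Dirac mass minus $\chi$ is the second derivative of a Lipschitz function $\chi_*$ supported in $[-1,1]$. Hence $\phi_2=\tau\,\partial_t(\chi_*^\nu*R)$. For every $F\in H^1(\mathbb R)$ supported in $I_k$, it follows that

$$
\int_{I_k}\phi_2^2\le C\tau\int_{I_k^+}R^2,\qquad\Big|\int F\phi_2\Big|\le C\tau\int_{I_k^+}\big(|F_t|^2+R^2\big).\tag{14}
$$

**Lemma 4.** *For each $z\in[z_0,\mathcal L]$ there are random real numbers $\theta_k^0$ such that*

$$
\operatorname{av}\int_{I_k}\big|u-Ve^{j(\theta^0_k+\phi_1+\phi_2)}\big|\lesssim\tau+\epsilon .
$$

*The same bound holds with $\hat u$ in place of $u$.*

*Proof.* Put $\phi=\phi_0+\phi_1+\Phi$, so that $\phi_t=v$. Let $U=u/\max(|u|,\frac12)$. Treating the cases $|u|>\frac12$ and $|u|\le\frac12$ separately,

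$$
|(Ue^{-j\phi})_t|=|U_t-jvU|\le6\big||u|-1\big||u_t|\lesssim\epsilon f.
$$

Also $|U-u|+|\hat u-u|\lesssim\epsilon f$. Thus $\hat ue^{-j\phi}$ and $ue^{-j\phi}$ are within $\lesssim\epsilon\int_{I_k}f$ of a constant, in $L^1(I_k)$. The constant may be taken unimodular, because $|\hat u|=1$.

Finally, $\phi-\phi_0-\phi_1-\phi_2=\chi^\nu*\Phi$. By (13), its distance in $L^1(I_k)$ from a constant is at most $C\int_{I_k^+}(|R_0|+|R_1|+|R_3|/\tau)$. Averaging proves the lemma. ∎

The term $v_1$ is not Gaussian, because $\mathrm dN$ depends on the field. We cannot simply replace $u$ by $V$, because the common phase of $u$ is unpredictable. Instead we absorb the phase of $u$ into the white noise. Define

$$
\mathrm d\tilde\xi=\bar{\hat u}\,\mathrm d\xi,\qquad\mathrm d\tilde N=2\Re\big(\bar V\,[w*(V\mathrm d\tilde\xi)]\big),\qquad\tilde v_1=\int_{z_0}^{\mathcal L}\mathsf S_{\mathcal L-z}\,\mathrm d\tilde N(z).
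$$

The field $\hat u$ is adapted and unimodular. By Lévy's characterization, $\mathrm d\tilde\xi$ on $[z_0,\mathcal L]$ is white noise independent of $\mathcal F$. Therefore $\tilde v_1$ is a periodic field which is centered Gaussian given $\mathcal F$. It satisfies $\langle\tilde v_1^2\rangle\lesssim\tau$.

From now on, fields with no distance argument are evaluated at $z=\mathcal L$, except under an integral over $z$.

**Lemma 5.** *Let $\psi_k$ be $\mathcal F$-measurable functions supported in $I_k$, with $|\partial_t\psi_k|\lesssim1$. Then $\operatorname{av}|\int\psi_k(v_1-\tilde v_1)|\lesssim e(\tau)$.*

*Proof.* We may assume that $\psi_k$ is real. Let $\Gamma=\hat u\bar V$, at any distance $z\in[z_0,\mathcal L]$. By Lemma 4, (12) and (14), $\Gamma$ is on average within $\lesssim\sqrt\tau+\epsilon$ of a constant in $L^1(I_k)$.

Since $|\Gamma|=1$, the non-interior windows contribute $\lesssim\tau+\epsilon$. Splitting a shift $y$ into shifts of length at most one gives

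$$
\big\langle|\Gamma(t)-\Gamma(t-y)|^2\big\rangle\lesssim(1+|y|)(\sqrt\tau+\epsilon).
$$

By (10), the same bound holds for $\langle|D_y|^2\rangle$, where

$$
D_y(t)=\bar u(t)-\bar V(t)\bar\Gamma(t-y)=\bar V(t)\big[|u(t)|\bar\Gamma(t)-\bar\Gamma(t-y)\big].
$$

Now $\mathrm dN-\mathrm d\tilde N=2\Re\int w(y)D_y(t)\,\mathrm d\xi(t-y)\,\mathrm dy$. The Itô isometry and the Cauchy–Schwarz inequality give

$$
\mathsf E\Big|\int\psi_k(v_1-\tilde v_1)\Big|^2\le C\int_{z_0}^{\mathcal L}\!\!\int|w(y)|\,\mathsf E\|D_y\,\mathsf S_{\mathcal L-z}\psi_k\|^2\,\mathrm dy\,\mathrm dz .
$$

The windows have bounded overlap, so $\sum_k|\mathsf S_l\psi_k|^2\lesssim\min(1,p\tau^2)$ for $l\le\tau$, the sum being over interior $k$. The average of the left side is therefore $\lesssim s^2(\sqrt\tau+\epsilon)$. ∎

For interior $k$ put $g_k=\epsilon A(k)g(\cdot-k)$, so that $G_k=e^{j\Theta}\int g_ku$. Let $\tilde\phi_1$ be a primitive of $\tilde v_1$. With $\chi_k=\chi(\cdot-k)$, put $\tilde\mu_k=\int\chi_k\tilde\phi_1$.

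**Lemma 6.** *There are random phases $\theta_k$ such that*

$$
\int g_ku=e^{j\theta_k}\int g_kV\big[1+j(\tilde\phi_1-\tilde\mu_k)\big]+E_k
$$

*for interior $k$, and*

$$
\theta_{k+1}-\theta_k=\tilde\mu_{k+1}-\tilde\mu_k+E_k'\pmod{2\pi}
$$

*whenever $k$ and $k+1$ are interior. With $E_k'=0$ for other $k$, we have $\operatorname{av}(|E_k|+|E'_k|)\lesssim e(\tau)$.*

*Proof.* Let $\mu_k=\int\chi_k\phi_1$ and $\theta_k=\theta_k^0+\mu_k$. In Lemma 4 expand

$$
e^{j(\phi_1-\mu_k+\phi_2)}=1+j(\phi_1-\mu_k)+j\phi_2+O\big((\phi_1-\mu_k)^2+\phi_2^2\big).
$$

By (12) and (14), with $F=g_kV$, the last two terms contribute $\lesssim\tau$ on average. Applying Lemma 4 on $I_k\cap I_{k+1}$ shows that $\theta^0_{k+1}-\theta^0_k$, reduced modulo $2\pi$, is $\lesssim\tau+\epsilon$ on average. This proves both statements with $\phi_1,\mu_k$ in place of $\tilde\phi_1,\tilde\mu_k$.

It remains to replace $v_1$ by $\tilde v_1$. The quantities $\int g_kV(\phi_1-\mu_k)$ and $\mu_{k+1}-\mu_k$ are integrals of $\phi_1$ against functions of size $\lesssim1$, supported in $I_k$, with integral zero. After integration by parts, Lemma 5 applies to both. ∎

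### C. Step 3): The Phase Noise Is Non-Degenerate

Let $\psi\in H^2$ be real, periodic, $\mathcal F$-measurable, and supported in the union of the interior windows. Define the quadratic form

$$
\mathcal H(\psi)=\|\psi\|_{H^2}^2+s^{-2}\int_{z_0}^{\mathcal L}\|F_z\|^2_{H^1}\,\mathrm dz,\qquad F_z=\bar V(\cdot,z)\,\mathsf S_{\mathcal L-z}\psi .
$$

Suppose that $|\psi|+|\psi_t|\lesssim1$ and that $\psi$ is supported in $J$. For $l\le\tau$ we have $|\mathsf S_l\psi|^2\lesssim\min(1,p\tau^2)\mathsf C_l1_J$ and $\|\mathsf S_l\psi\|_{H^1}^2\lesssim\min(1,p\tau^2)\|\psi\|_{H^2}^2$. Hence

$$
\mathcal H(\psi)\lesssim\|\psi\|_{H^2}^2+\int_J\tilde f,\qquad\tilde f=\frac1\tau\int_{z_0}^{\mathcal L}\mathsf C_{\mathcal L-z}\big(v_0(z)^2\big)\mathrm dz,\qquad\langle\tilde f\rangle\lesssim1.\tag{15}
$$

**Lemma 7.** *For every non-zero $\psi$ in the domain of $\mathcal H$,*

$$
\operatorname{Var}\Big(\int_0^n\psi\tilde v_1\,\Big|\,\mathcal F\Big)\gtrsim s^2\,\frac{\|\psi_t\|^{4r+4}}{\mathcal H(\psi)^{2r+1}} .
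$$

*Proof.* The variance equals $2\int\|w*F_z\|^2\mathrm dz$. Expand $F_z$ in the exponentials with frequencies in $(\beta+2\pi\mathbb Z)/n$. Assumption 1 and Hölder's inequality bound the variance from below by

$$
C^{-1}\int\|F_z\|^2_{H^{-r}}\,\mathrm dz\ge C^{-1}\frac{\big(\int\|F_z\|^2\mathrm dz\big)^{r+1}}{\big(s^2\mathcal H(\psi)\big)^r}.
$$

We have $\|F_z\|=\|\mathsf S_{\mathcal L-z}\psi\|$. The parts of $\mathsf S_l\psi$ that come from different blocks have disjoint supports. On each part $\mathsf S_l$ is a Fourier multiplier, and

$$
\int_0^\tau\sin^2(2A\omega l)\,\mathrm dl\gtrsim s^2\frac{\omega^2}{1+\omega^2}.
$$

The Cauchy–Schwarz inequality, over frequencies and blocks, gives $\int\|F_z\|^2\mathrm dz\gtrsim s^2\|\psi_t\|^4/\mathcal H(\psi)$. Substitution proves the lemma. ∎

To first order, phase noise does not change $\Re\int\bar\varphi V$ if $\bar\varphi V$ is real. We must show that this rarely happens for a function $\varphi$ formed by the receiver.

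Let $\mathcal V$ be the complex span of the restrictions to $[0,1]$ of the integer shifts of $g$. Its real dimension is at most $2d$. Let $\mathcal V_1$ be its unit sphere in $L^2(0,1)$, and put

$$
M_k=\min_{\varphi\in\mathcal V_1}\big\|\Im\big(\bar\varphi\,V(\cdot+k)\big)\big\|_{L^2(0,1)} .
$$

**Lemma 8.** *If $\sqrt\tau+\epsilon\le y\le1$, then $\operatorname{av}1\{M_k\le y\}\lesssim y^{\gamma_0}$, where $\gamma_0=1/(20r+10)$.*

*Proof.* All probabilities in this proof are averaged over $k$. We may assume $y^{4/5}\le\mathcal L$, since otherwise the claim is trivial.

The set $\mathcal V_1$ is bounded in $C^1$. So there is a finite partition of $[0,1]$ into intervals such that every $\varphi\in\mathcal V_1$ has $|\varphi|\ge\frac12$ on one of them. It suffices to treat minimizers associated with one such interval $J$.

Choose $K=20d+20$ linearly independent smooth real functions $\psi_i$ supported in $J$. Define

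$$
\Pi_kF=\Big(\int\psi_i(t)F(t+k)\,\mathrm dt\Big)_{i\le K},\qquad\mathcal A=\big\{\Pi_0\Im(\varphi_t/\varphi):\varphi\in\mathcal V_1,\ |\varphi|\ge\tfrac12\text{ on }J\big\}.
$$

The set $\mathcal A\subset\mathbb R^K$ is a Lipschitz image of a bounded subset of $\mathbb R^{2d}$. Its $2\sqrt y$-neighborhood therefore has volume at most $Cy^{K/2-d}$.

Suppose $M_k\le y$, with minimizer $\varphi$. On $J$ write $\bar{\hat\varphi}V(\cdot+k)=F_1+jF_2$ with $F_1,F_2$ real. Then $\|F_2\|_{L^2(J)}\le2y$, and

$$
v_0(\cdot+k)-\Im(\varphi_t/\varphi)=F_1\partial_tF_2-F_2\partial_tF_1,\qquad|\partial_tF_1|\le|v_0(\cdot+k)|+C .
$$

Integration by parts gives

$$
\operatorname{dist}(\Pi_kv_0,\mathcal A)\le Cy\big(1+\|v_0\|_{L^2(I_k)}\big).
$$

By (12) and (13), $\operatorname{av}|\Pi_k(v-v_0)|\lesssim y$. Hence, outside an event of probability $\lesssim\sqrt y$, the condition $M_k\le y$ implies

$$
\operatorname{dist}(\Pi_kv,\mathcal A)\le\sqrt y.\tag{16}
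$$

The event (16) does not involve $\tau$. To estimate it, apply Step 2 with the longer stretch $\tau'=y^{4/5}\ge\epsilon$, and mark the resulting objects with primes. Then $s'^2=\tau'$ and $e(\tau')\le Cy^{3/5}$. The fraction of non-interior indices is $\lesssim\tau'$.

By (13) and Lemma 5, $\Pi_kv$ is within $\sqrt y$ of $\Pi_k(v_0'+\tilde v_1')$, outside an event of probability $\lesssim y^{1/10}$.

By (15), $\sum_i\mathcal H'(\psi_i(\cdot-k))\le y^{-\gamma_0}$ outside an $\mathcal F'$-event of probability $\lesssim y^{\gamma_0}$. When this inequality holds, Lemma 7 shows that all eigenvalues of the conditional covariance of $\Pi_k\tilde v_1'$ are $\gtrsim y^{9/10}$. Its conditional density is then $\lesssim y^{-9K/20}$.

The probability that $\Pi_k(v_0'+\tilde v_1')$ falls within $2\sqrt y$ of $\mathcal A$ is thus $\lesssim y^{\gamma_0}+y^{K/20-d}\lesssim y^{\gamma_0}$. ∎

### D. Step 4): Proof of Lemma 2

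Since $\Delta_\delta\le2n$, we may assume that $\delta$ is below a small constant. Choose $\tau$ so that $s=\delta^{9/10}$, and let

$$
\lambda=\big\lceil\delta^{-1/(80r+60)}\big\rceil .
$$

Because $\epsilon\le\delta$,

$$
\tau=\max\big(s^2,(s\epsilon)^{2/3}\big)\le\delta^{5/4},\qquad e(\tau)+\lambda^2\tau\le C(\epsilon+\delta^{6/5}).\tag{17}
$$

*The Gaussian model.* Divide each maximal run of interior indices in $\{1,\dots,n\}$ into groups of $\lambda$ consecutive indices. The last group of a run may be shorter. Let $k^*$ be the first index in the group of $k$, and let $\zeta_1,\dots,\zeta_n$ be new independent standard real Gaussians. Define

$$
G_k''=\int g_kV\big[1+j(\tilde\phi_1-\tilde\mu_{k^*}+s\zeta_{k^*})\big],\qquad\vartheta_k=\theta_k-(\tilde\mu_k-\tilde\mu_{k^*}+s\zeta_{k^*})
$$

for interior $k$. For other $k$ put $G_k''=\vartheta_k=0$. Finally, let $\underline G'=e^{j(\Theta+\vartheta_1)}\underline G''$.

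We have $\operatorname{av}(\theta_k-\vartheta_k)^2\lesssim\lambda^2\tau$ and $\mathsf E|\underline G'|^2\lesssim n$. Expand $e^{j(\theta_k-\vartheta_k)}$ to first order in Lemma 6. By (17),

$$
G_k=e^{j(\vartheta_k-\vartheta_1)}G_k'+E_k'',\qquad\operatorname{av}|E''_k|\lesssim\epsilon+\delta^{6/5}.
$$

Change the $\vartheta_k$ by multiples of $2\pi$ so that all increments lie in $[-\pi,\pi]$. Within a group they then have modulus at most $|E'_k|$.

Put $\beta_\delta=\frac12(\epsilon/\delta+\delta^{1/5})$, and apply Lemma 1 with $\eta=\delta\sqrt{\beta_\delta}\ge\delta^2$. There are three contributions to $\varrho$.

- The interior errors and the increments within groups contribute $\lesssim\sqrt{\beta_\delta}$.
- The other increments number $\lesssim n(\lambda^{-1}+\delta)$. They contribute $\lesssim\lambda^{-1}\log(1/\delta)$.
- At non-interior indices $E_k''=G_k$. These indices number $\lesssim n\delta$, and $\mathsf E|\underline G|^2\le Cn$. By the Cauchy–Schwarz inequality they contribute $\lesssim\sqrt\delta\log(1/\delta)$.

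Consequently,

$$
|\Delta_\delta(\underline G)-\Delta_\delta(\underline G')|\lesssim n\big[\delta^\gamma+(\epsilon/\delta)^\gamma\big].\tag{18}
$$

*The covariance of the model.* The phase $\Theta+\vartheta_1$, modulo $2\pi$, is independent of $\xi$ and $\underline\zeta$. Given this phase and $\mathcal F$, the vector $\underline G'$ is a fixed rotation of the Gaussian vector $\underline G''$. We bound the covariance of $\underline G''$ from below on a large subspace.

Let $\underline\alpha\in\mathbb C^n$ be supported on the interior indices. For the group with first index $i$, put

$$
F_i=-\Im\sum_{k:\,k^*=i}\bar\alpha_kg_kV,\qquad c_i=\int F_i .
$$

Let $\psi_\alpha$ be the periodization of the compactly supported primitive of $\sum_i(c_i\chi_i-F_i)$. It is real-linear in $\underline\alpha$, and

$$
\operatorname{Var}\Big(\Re\sum_k\bar\alpha_kG_k''\,\Big|\,\mathcal F\Big)=\operatorname{Var}\Big(\int_0^n\psi_\alpha\tilde v_1\,\Big|\,\mathcal F\Big)+s^2\sum_ic_i^2.\tag{19}
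$$

We impose two $\mathcal F$-measurable linear restrictions on $\underline\alpha$.

First, set $\alpha_k=0$ if some $k'\in\{k,\dots,k+d-1\}$ is non-interior or has $M_{k'}\le1/\lambda$. By Lemma 8, the mean codimension is $\lesssim n\lambda^{-\gamma_0}$.

The periodization of $\sum_iF_i$ is $-\Im(\bar\varphi V)$, where $\varphi=\sum_{k\in\mathbb Z}\alpha_kg_k$ and $\alpha_{k+n}=e^{j\beta}\alpha_k$. On each unit interval, $\varphi$ is a translate of an element of $\mathcal V$. By (4) and the definition of $M_k$,

$$
\|\partial_t\psi_\alpha\|+C\Big(\sum_ic_i^2\Big)^{1/2}\ge\|\Im(\bar\varphi V)\|\ge\frac{\|\varphi\|}\lambda\gtrsim\frac{|\underline\alpha|}\lambda.\tag{20}
$$

Second, consider the quadratic form $\mathcal H(\psi_\alpha)$. If $\underline\alpha$ is a real or imaginary unit vector at index $k$, then $\psi_\alpha$ is supported in $[k^*-1,k+d]$. Moreover,

$$
|\psi_\alpha|+|\partial_t\psi_\alpha|\lesssim1,\qquad\|\psi_\alpha\|_{H^2}^2\lesssim\lambda+\int_{I_k}v_0^2 .
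$$

By (15), the form has mean trace $\lesssim n\lambda$. Hence $\mathcal H(\psi_\alpha)\le\lambda^2|\underline\alpha|^2$ on a real subspace of mean codimension $\lesssim n/\lambda$.

On the intersection of the two subspaces, one of the two terms on the left of (20) is $\gtrsim|\underline\alpha|/\lambda$. In either case, using Lemma 7 for the first term, the variance (19) is

$$
\gtrsim s^2\lambda^{-8r-6}|\underline\alpha|^2\gtrsim\delta^{19/10}|\underline\alpha|^2 .
$$

By the min–max principle, all covariance eigenvalues are $\gtrsim\delta^{19/10}$, except for a number whose mean is $\lesssim n\lambda^{-\gamma_0}$. Thus (1) gives

$$
\Delta_\delta(\underline G')\lesssim n\big(\lambda^{-\gamma_0}+\delta^{1/10}\big).
$$

Together with (18), this proves Lemma 2. ∎

## VI. Review of Related Work

The two capacity laws, the view of energy as the only surviving DOF, and the analogy with fading are due to Yousefi [1]. There the two laws correspond to constant and non-constant loss. Here the fiber is lossless, and the receive filter plays the role of non-constant loss. The double-logarithmic law for fading channels is due to Lapidoth and Moser [5].

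The general upper bound for dispersive fiber is $\log(1+\mathrm{SNR})$, proved for discretized models in [6], [7]. It rests on a lower bound for the conditional entropy that does not grow with power. Inequality (7) gains the full $\log p$ per sample. Kramer [8] proved a $\frac12\log\mathcal P$ upper bound in continuous time for fiber without dispersion. Our filter-and-sample receiver with thermal noise follows his. To our knowledge, no power-independent upper bound has been published for the continuous-time NLS channel with normal dispersion.

The conversion of amplifier noise to phase noise goes back to Gordon and Mollenauer [9]. A linearized hydrodynamic description of signal-noise interaction is given in [10], and the wave regime of the deterministic equation is studied in [11].

Several tools come from outside information theory. Identity (9) is a variant of the one-dimensional interaction Morawetz identity [12], [13]. The idea of freezing coefficients on a short final interval is due to Fournier and Printems [14], and was applied to stochastic partial differential equations in [15]. Those works obtain densities in a fixed dimension, whereas here an entropy bound uniform in dimension and power is needed. Continuity of entropy in transport distance was used for converse theorems in [16].

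## VII. Conclusions

At bounded bandwidth and dynamic range, and with the noise and receiver of Section III, the normal-dispersion NLS channel obeys the two laws proposed in [1]. Its capacity with long frames is bounded in the launch power, because of signal-noise interaction.

The constant $C$ has not been evaluated and may be large. The theorem does not cover anomalous dispersion, strictly band-limited noise, or a receiver that observes the entire waveform. It does not exclude logarithmic growth when the bandwidth is allowed to grow as a power of $\mathcal P$.

## Appendix: Proof of Lemma 1

Let $N$ be an integer random variable with $y=\mathsf E\log(1+|N|)$. Comparison with the law proportional to $(1+|i|)^{-2-1/\sqrt y}$ gives

$$
H(N)\le C(y+\sqrt y).\tag{21}
$$

Round the real and imaginary parts of $E_k$ toward zero to multiples of $\eta$, obtaining $E_k^\circ$. For $U\in[0,1)$, put $\vartheta_k^\circ=\eta\lfloor\vartheta_k/\eta+U\rfloor$. Then $\vartheta_1^\circ=0$.

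The average of $|\vartheta^\circ_{k+1}-\vartheta^\circ_k|$ over $U$ equals $|\vartheta_{k+1}-\vartheta_k|$. By Jensen's inequality, we can fix $U$ so that rounding does not increase $\varrho$. By (21) and concavity, the discrete variable $\Xi=(\underline\vartheta^\circ,\underline E^\circ)$ has

$$
H(\Xi)\le Cn(\varrho+\sqrt\varrho).
$$

Let $G_k^\circ=e^{j\vartheta_k^\circ}G_k'+E_k^\circ$. By circular symmetry, $\underline G^\circ+\delta\underline Z$ and $\underline G'+\delta\underline Z$ have the same entropy given $\Xi$. Their unconditional entropies therefore differ by at most $H(\Xi)$.

We next use the HWI inequality of Otto and Villani, in the form [17, Cor. 20.13] with Lebesgue reference measure. For random vectors with densities and finite second moments, it implies

$$
h(\underline U')-h(\underline U)\le\big(\mathsf E|\underline U-\underline U'|^2\big)^{1/2}\mathsf J(\underline U)^{1/2},
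$$

where $\mathsf J$ is the Fisher information. After addition of $\delta\underline Z$, the Fisher information is at most $4n/\delta^2$. Since $|G_k-G_k^\circ|\le\eta(2+|G'_k|)$,

$$
|h(\underline G+\delta\underline Z)-h(\underline G^\circ+\delta\underline Z)|\le Cn\frac\eta\delta\Big(1+\frac1n\mathsf E|\underline G'|^2\Big)^{1/2}.
$$

Applying these two estimates at $\delta$ and at $2\delta$ proves the lemma. ∎

## References

[1] M. I. Yousefi, "The asymptotic capacity of the optical fiber," arXiv:1610.06458, 2016.

[2] M. Sefidgaran and M. Yousefi, "Lower bound on the capacity of the continuous-space SSFM model of optical fiber," *IEEE Trans. Inf. Theory*, vol. 68, 2022; arXiv:2011.11341.

[3] A. de Bouard and A. Debussche, "The stochastic nonlinear Schrödinger equation in $H^1$," *Stochastic Anal. Appl.*, vol. 21, 2003.

[4] K. Cheung and R. Mosincat, "Stochastic nonlinear Schrödinger equations on tori," *Stoch. Partial Differ. Equ. Anal. Comput.*, vol. 7, 2019.

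[5] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[6] G. Kramer, M. I. Yousefi, and F. R. Kschischang, "Upper bound on the capacity of a cascade of nonlinear and noisy channels," arXiv:1503.07652, 2015.

[7] M. I. Yousefi, G. Kramer, and F. R. Kschischang, "Upper bound on the capacity of the nonlinear Schrödinger channel," arXiv:1502.06455, 2015.

[8] G. Kramer, "Autocorrelation function for dispersion-free fiber channels with distributed amplification," *IEEE Trans. Inf. Theory*, vol. 64, 2018; arXiv:1705.00454.

[9] J. P. Gordon and L. F. Mollenauer, "Phase noise in photonic communications systems using linear amplifiers," *Opt. Lett.*, vol. 15, 1990.

[10] L. Barletti and M. Secondini, "Signal-noise interaction in nonlinear optical fibers: a hydrodynamic approach," arXiv:1508.02037, 2015.

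[11] F. Béthuel, R. Danchin, and D. Smets, "On the linear wave regime of the Gross–Pitaevskii equation," *J. Anal. Math.*, vol. 110, 2010.

[12] F. Planchon and L. Vega, "Bilinear virial identities and applications," *Ann. Sci. Éc. Norm. Supér.*, vol. 42, 2009.

[13] J. Colliander, M. Grillakis, and N. Tzirakis, "Tensor products and correlation estimates with applications to nonlinear Schrödinger equations," *Comm. Pure Appl. Math.*, vol. 62, 2009.

[14] N. Fournier and J. Printems, "Absolute continuity for some one-dimensional processes," *Bernoulli*, vol. 16, 2010.

[15] A. Debussche and M. Romito, "Existence of densities for the 3D Navier–Stokes equations driven by Gaussian noise," *Probab. Theory Related Fields*, vol. 158, 2014.

[16] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[17] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.
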